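# The price of resets in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for reinforcement learning in large state spaces assume that the learner can be reset. We show that, under the average loss metric of Strehl and Littman, a sequential forecaster removes this assumption from every algorithm at once. Suppose the environment is one of $N$ candidates, and some algorithm finds an $\epsilon$-optimal policy from any given state after $m$ steps of practice with resets. A black-box conversion then has expected average loss $O(\epsilon)$ after $O(m\ln N/(\epsilon^2(1-\gamma)^2))$ steps of a single trajectory. No Markov, mixing or connectivity assumption is needed, and the bound is tight up to logarithmic factors. Without a forecaster, the price of removing resets can be exponential. Under the sample complexity of exploration, it is exponential in the horizon even with one. This gives an exponential separation between the two metrics.

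*Keywords:* Reinforcement learning; Learning theory; Resets; Average loss

## 1. Introduction

A reinforcement-learning agent in the physical world has a single trajectory. If it wants to know what another action would have achieved, it cannot go back and try. The theory of learning in large state spaces, however, has mostly been developed for agents that are returned to their starting point after every episode [1,13,20].

Strehl and Littman [19] surveyed performance metrics with and without resets, and regarded the reset model as the stronger assumption. They introduced *average loss*, a metric based on the rewards actually collected along one trajectory. They proved that low sample complexity implies low average loss, and they closed by asking for an extension to infinite state and action spaces.

Two questions follow. Which results about learning with resets survive on a single trajectory? And once the state space is too large to enumerate, does it matter which of the two metrics is used? We answer both. Under average loss, every such result survives if the environment can be forecast. Under sample complexity, this fails.

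### 1.1. General form of the conversion

The idea is simplest for bandits. Suppose an algorithm can find a good arm in $n$ pulls, and a forecaster offers a predicted payoff distribution for each arm. Run the algorithm on payoffs sampled from the forecaster.

If the recommended arm tends to be bad, then the imagined run is statistically distinguishable from a real one. In that case, a randomly chosen one of the $n$ imagined pulls has forecast error of order at least $1/n$. Making that one pull in reality exposes the error, and a good forecaster can be exposed only a limited number of times.

Since only one real pull is required, it does not matter if the machine is then replaced by another. In a sequential problem, the machine is the current state and a pull is an episode started there.

### 1.2. Environments

An agent takes actions $a$ and receives *percepts* $x=(r,o)$, consisting of a reward $r\in[0,1]$ and an observation $o$. To avoid questions of measurability, the action and percept sets are countable. No upper bound below depends on their sizes.

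The *history* at time $t$ is $h_t=(o_1,a_1,x_1,\dots,a_{t-1},x_{t-1})$, with $o_1$ arbitrary. An *environment* $M$ assigns a distribution $M(\cdot\mid h,a)$ over percepts to every history and action. A Markov Decision Process (MDP) is the case where this distribution depends only on the action and the last observation, called the state. A *policy* maps histories to distributions over actions.

Fix a discount factor $\gamma\in[0,1)$ and write $H=1/(1-\gamma)$. Let $V^\pi(h)$ be the expected discounted return of $\pi$ from $h$ in $M$, and let $V^*(h)=\sup_\pi V^\pi(h)$. Let $Q^*$ be the corresponding action-value function. The *gap* at time $t$ is $g_t=V^*(h_t)-Q^*(h_t,a_t)\in[0,H]$. Telescoping gives the standard identity

$$V^*(h_t)-V^\pi(h_t)=\mathbb E^\pi\Big[\sum_{j\ge0}\gamma^jg_{t+j}\,\Big|\,h_t\Big].\tag{1}$$

We write $d(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$ for the squared Hellinger distance.

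### 1.3. Overview of main results

Our main result (Theorem 1) converts any learner that uses resets into an agent that does not. The learner need not be near-optimal, and it may branch its episodes. Up to a vanishing term, the agent's average loss is at most $1+\alpha$ times the loss the learner would have if it were retrained with resets at every state the agent visits. Here $\alpha>0$ is arbitrary.

The remaining results give the limits of such conversions.

- The overhead is optimal up to logarithmic factors (Theorem 2).
- The forecaster cannot be dropped, even if states are short strings and $Q^*$ lies in a known class of small log-size (Theorem 3).
- For sample complexity, the overhead is exponential in the horizon (Theorems 4 and 5). Hence Strehl and Littman's implication from sample complexity to average loss has no polynomial converse.

### 1.4. Related work

The reset model is due to Fiechter [2], and the sample complexity of exploration to Kakade [9]. Average loss is closely related to discounted regret [14], whose leading term is known for tabular MDPs [5].

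For an arbitrary class of $N$ environments, Lattimore et al. [11] obtain sample complexity $\tilde O(NH^3/\epsilon^2)$, which is optimal in the worst case. Through [19], this gives an average-loss guarantee linear in $N$. Ours depends on $\ln N$ and on the cost of learning with resets. Nguyen and Cheng [16] study a different problem, in which resets remain available and their number is minimized.

Training inside a learned model goes back to Dyna [21], and Ross and Bagnell [17] analyze it given a good exploration distribution. The closest work to ours is the theory of the Decision-Estimation Coefficient [3,4]. Its upper bounds reduce decision making to online estimation, including with adversarial contexts. Its lower bounds run an arbitrary algorithm on a reference model and compare transcripts in Hellinger distance. We use that lower-bound device as an algorithm.

For episodic learners that are near-optimal on a whole class, combining those two halves would be another route to some polynomial bound, at the cost of solving a minimax problem over the class in each round. Our conversion only runs the given learner, and its guarantee holds separately in each environment. It also covers suboptimal and branching learners, and it attains the optimal overhead.

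Algorithms that branch a simulator at visited states are studied in [12,15]. Our examples use ideas from apple tasting [6] and secret sharing [18].

## 2. Performance metrics

We begin with a general form of learning with resets.

**Definition 1.** A **practice learner** $\mathcal B$ of width $n$ and depth $L\ge H$ is started at a history $h$, with $n$ *copies* of the agent that each hold $h$. In one *move*, it selects an action $a$ and a nonempty set of copies holding a common history $h'$. A single percept $x$ is drawn from $M(\cdot\mid h',a)$, and $(a,x)$ is appended to the history of each selected copy.

Its choices may depend on all earlier percepts and on a random seed. Whatever the percepts are, no copy takes part in more than $L$ moves, and $\mathcal B$ stops and outputs a policy $\pi$. Its **budget** is $m=nL$, and its **shortfall** is

$$\Delta(h)=\mathbb E\,[V^*(h)-V^\pi(h)].$$

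Moving the copies one after another gives $n$ episodes of length $L$, with a reset after each. Moving them in groups that later split allows several outcomes of the same action to be sampled, as in the SimGolf algorithm of [15].

Finite-horizon PAC algorithms fit the definition. Give them the rewards $\gamma^jr$ at step $j=0,\dots,L-1$, and cut them off at their budget. Truncation at $L\ge H\ln(H/\epsilon)$ adds at most $\epsilon$ to the shortfall.

The next two metrics concern an agent $\mathcal A$ that follows one trajectory. We view the agent as a policy.

**Definition 2.** (See [9].) Step $t$ is a *mistake* if $V^{\mathcal A}(h_t)<V^*(h_t)-\epsilon$. The **sample complexity** at accuracy $\epsilon$ is the total number of mistakes.

**Definition 3.** (See [19].) The **average loss** over $T$ steps is

$$l_T=\frac1T\sum_{t=1}^T\Big(V^*(h_t)-\sum_{i=t}^T\gamma^{i-t}r_i\Big).$$

Both metrics judge the agent from the histories it actually reaches, so neither charges it forever for an irreversible error. Corollary 2 gives a guarantee on ordinary regret when errors can be undone.

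## 3. Formal description of Rehearsal

Our algorithm, *Rehearsal*, takes a practice learner $\mathcal B$, a forecaster $F$, and a probability $q$.

### 3.1. The forecaster

A *forecaster* is an environment $F$ from which the agent can sample at any history. Since its predictions depend on the history, it can learn.

**Definition 4.** Let $d_t=d\big(M(\cdot\mid h_t,a_t),F(\cdot\mid h_t,a_t)\big)$. The forecaster has **error at most $\Lambda$** on $M$ over $T\le\infty$ steps if $\mathbb E\sum_{t\le T}d_t\le\Lambda$ for every agent acting in $M$.

Error is counted only along the real trajectory. Nothing is required of the predictions for actions that are not taken.

The standard example is the Bayes mixture over a countable class with prior $p$ (see [7]). It satisfies

$$\prod_tF(x_t\mid h_t,a_t)\ge p(M)\prod_tM(x_t\mid h_t,a_t).$$

Take logarithms and expectations, and recall that $d$ is at most the Kullback–Leibler divergence. This gives $\Lambda=\ln(1/p(M))$ over infinitely many steps. For a uniform prior on $N$ environments, $\Lambda=\ln N$.

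### 3.2. Imagined runs and probes

At the current real history $h$, the agent can use $\mathcal B$ in two ways.

- In an **imagined run**, it starts $\mathcal B$ at $h$ and draws every percept from $F$. This takes no real steps.
- In a **probe**, it first picks one of the $n$ copies uniformly at random, without telling $\mathcal B$, and then starts $\mathcal B$ at $h$. Moves that involve the chosen copy are executed in the real environment. The percepts of all other moves are drawn from $F$.

The chosen copy always holds the real history. A probe therefore takes at most $L$ real steps and needs no reset.

### 3.3. Combining them

Set $\xi_1=1$. At the beginning of each step $t\ge2$, draw an independent bit $\xi_t$ with mean $1-\gamma$. Time is divided into rounds, and a round starting at time $t$ proceeds as follows.

- With probability $1-q$, make an imagined run from $h_t$ and follow the policy it outputs. The next round starts at the first $t'>t$ with $\xi_{t'}=1$.
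- With probability $q$, make a probe from $h_t$ and then repeat a fixed default action. The next round starts at the first $t'\ge t+L$ with $\xi_{t'}=1$.

The use of geometric stopping to represent discounting is standard (see, for instance, [10]).

## 4. Analysis

### 4.1. Computational complexity

Each round runs $\mathcal B$ once and draws at most $m$ samples from $F$. The expected number of rounds in $T$ steps is at most $1+T/H$. So Rehearsal runs in polynomial time whenever $\mathcal B$, its output policies and $F$ do. The Bayes mixture itself need not be efficient.

### 4.2. Average loss of Rehearsal

**Theorem 1.** *Let $M$ be any environment, and let $\mathcal B$ be any practice learner, with width $n$, depth $L$ and budget $m=nL$. Let $\alpha\in(0,1]$, and suppose $F$ has error at most $\Lambda>0$ on $M$ over $T+L$ steps. Then Rehearsal with $q=\min\{1,H\sqrt{96n\Lambda/(\alpha LT)}\}$ satisfies*

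$$\mathbb E\,l_T\;\le\;\frac{1+\alpha}{T}\sum_{t=1}^T\mathbb E\,\Delta(h_t)+60H\sqrt{\frac{m\Lambda}{\alpha T}}+\frac{4H^2}{T}.$$

Lemma 1 expresses average loss through gaps. Lemmas 2 and 3 show that an imagined run is almost as good as real practice, unless a probe would expose forecast error. The total exposed error is at most $\Lambda$, and the choice of $q$ balances the resulting term against the cost of probing.

#### 4.2.1. Simulation properties

Following [19], let $Y_t=V^*(h_t)-r_t-\gamma V^*(h_{t+1})$. Its conditional expectation, given $a_t$ and everything earlier, is $g_t$. Let $w_t=1+\gamma+\dots+\gamma^{t-1}\le H$.

**Lemma 1.** *On every trajectory, $\;T\,l_T=\sum_{t=1}^Tw_tY_t+\gamma w_TV^*(h_{T+1})$.*

**Proof.** The $t$th term of Definition 3 equals $\sum_{i=t}^T\gamma^{i-t}Y_i+\gamma^{T+1-t}V^*(h_{T+1})$. Sum over $t$. □

The next lemma is a truncated form of the known subadditivity of Hellinger distance [8,4]. We prove it in Appendix A.

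**Lemma 2.** *Let $\mu$ and $\nu$ be laws of a sequence $(x_1,\dots,x_m)$, with conditionals $\mu_j$ and $\nu_j$. Let $Z=\sum_jd\big(\mu_j(\cdot\mid x_{<j}),\nu_j(\cdot\mid x_{<j})\big)$. Then $d(\mu,\nu)\le8\,\mathbb E_\mu\min\{1,Z\}$.*

We also use the pointwise inequality $\nu\le(1+\alpha)\mu+(1+1/\alpha)(\sqrt\nu-\sqrt\mu)^2$. For any function $f$ with values in $[0,b]$, it gives

$$\mathbb E_\nu f\le(1+\alpha)\,\mathbb E_\mu f+(1+1/\alpha)\,b\,d(\mu,\nu).\tag{2}$$

Let $\hat\Delta(h)$ be the expectation of $V^*(h)-V^\pi(h)$ when $\pi$ is the output of an imagined run from $h$. Both values are still taken in the real environment $M$. Let $\kappa(h)$ be the expected sum of $d_t$ over the real steps of a probe from $h$.

**Lemma 3.** *For every history $h$ and every $\alpha\in(0,1]$,*

$$\hat\Delta(h)\le(1+\alpha)\Delta(h)+\frac{288Hn}{\alpha}\,\kappa(h).$$

**Proof.** The inequality is linear in its three expectations, so we may fix the seed of $\mathcal B$. A run is then determined by its sequence of percepts, which we pad to length $m$ with dummy symbols. Consider the following laws of this sequence:

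- under $P$, every percept is drawn from $M$;
- under $\hat P$, every percept is drawn from $F$;
- under $P_i$, moves involving copy $i$ use $M$, and all other moves use $F$.

Give a move with history $h'$ and action $a$ the cost $d(M(\cdot\mid h',a),F(\cdot\mid h',a))$. Let $Z$ be the total cost of a run, and $Z_i$ the cost of its moves involving copy $i$. Then $Z\le\sum_iZ_i$ and $n\kappa(h)=\sum_i\mathbb E_{P_i}Z_i$.

By Lemma 2 with $\mu=\hat P$,

$$d(\hat P,P)\le8\,\mathbb E_{\hat P}\min\{1,Z\}\le8\sum_{i=1}^n\mathbb E_{\hat P}\min\{1,Z_i\}.$$

The conditionals of $P_i$ and $\hat P$ differ only at moves involving copy $i$. Lemma 2 with $\mu=P_i$ therefore gives $d(P_i,\hat P)\le8\,\mathbb E_{P_i}Z_i$. By Eq. (2) with $\alpha=b=1$,

$$\mathbb E_{\hat P}\min\{1,Z_i\}\le2\,\mathbb E_{P_i}Z_i+2\,d(P_i,\hat P)\le18\,\mathbb E_{P_i}Z_i.$$

Hence $d(\hat P,P)\le144\,n\kappa(h)$. Finally, apply Eq. (2) with $\mu=P$, $\nu=\hat P$ and $f=V^*(h)-V^\pi(h)\in[0,H]$, and use $1+1/\alpha\le2/\alpha$. □

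#### 4.2.2. The main bound

**Proof of Theorem 1.** Let $q_0=H\sqrt{96n\Lambda/(\alpha LT)}$. The second term of the claimed bound is at least $6q_0L$. If $3q_0L>H$, the claim therefore follows from $l_T\le H$. So assume $3q_0L\le H$. Since $L\ge H$, we then have $q=q_0$.

We first bound the expected total gap of a round starting at time $t$, given the past.

Suppose the round uses an imagined run with output $\pi$. It includes step $t+j$ with probability $\gamma^j$, independently of the trajectory that $\pi$ generates. By Eq. (1), averaged over $\pi$, its expected total gap is $\hat\Delta(h_t)$.

Suppose instead that the round uses a probe. Its length $\lambda$ depends only on the bits $\xi$ and has mean $L+H-1$. On every trajectory,

$$\sum_{j=t}^{t+\lambda-1}Y_j=V^*(h_t)-V^*(h_{t+\lambda})+\sum_{j=t}^{t+\lambda-1}\big((1-\gamma)V^*(h_{j+1})-r_j\big)\le H+\lambda.$$

Conditioning on $\lambda$ and taking expectations, its expected total gap is at most $L+2H\le3L$.

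Let $I_t$ indicate that a round starts at time $t$. Gaps are nonnegative, so we may count the last round in full. By Lemma 3,

$$\mathbb E\sum_{t\le T}g_t\le\mathbb E\sum_{t\le T}I_t\Big((1+\alpha)\Delta(h_t)+\frac{288Hn}{\alpha}\kappa(h_t)+3qL\Big).\tag{3}$$

We have $I_t\le\xi_t$. For $t\ge2$, the bit $\xi_t$ is independent of $h_t$ and has mean $1/H$. Therefore

$$\mathbb E\sum_{t\le T}I_t\Delta(h_t)\le H+\frac1H\sum_{t\le T}\mathbb E\,\Delta(h_t),\qquad\mathbb E\sum_{t\le T}I_t\le1+\frac TH.$$

Each round is a probe with probability $q$, and the probes started by time $T$ occupy disjoint subsets of the first $T+L$ steps. Thus

$$q\,\mathbb E\sum_{t\le T}I_t\kappa(h_t)\le\mathbb E\sum_{t\le T+L}d_t\le\Lambda.$$

Lemma 1 gives $T\,\mathbb E\,l_T\le H\,\mathbb E\sum_{t\le T}g_t+H^2$. Substituting the last three bounds into Eq. (3), and using $3qL\le H$, we obtain

$$\mathbb E\,l_T\le\frac{1+\alpha}T\sum_{t\le T}\mathbb E\,\Delta(h_t)+\frac{288H^2n\Lambda}{\alpha qT}+3qL+\frac{4H^2}T.$$

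For $q=q_0$, the two middle terms are equal, and their sum is $6\sqrt{96}\,H\sqrt{m\Lambda/(\alpha T)}$. □

**Corollary 1.** *Let $M$ belong to a known class of $N\ge2$ environments. Suppose $\mathcal B$ has $\Delta(h)\le\epsilon\le H$ at every history that can occur in $M$. For an absolute constant $c_1$ and every $T\ge c_1mH^2\ln N/\epsilon^2$, Rehearsal with the uniform mixture has $\mathbb E\,l_T\le3\epsilon$.*

**Proof.** Take $\alpha=1$ and $\Lambda=\ln N$. For the last term of Theorem 1, use $m\ge H\ge\epsilon$. □

A high-probability statement follows. By Lemma 1, $l_T$ is the sum of $\frac1T\sum_tw_t(Y_t-g_t)$, which has mean zero and variance at most $H^4/(4T)$, and a nonnegative variable. If also $T\ge H^4/\epsilon^2$, the inequalities of Chebyshev and Markov give $\Pr(l_T>7\epsilon/\delta)\le\delta$.

Now replace $\epsilon$ by $\epsilon\delta/7$. *Every class with polynomial $\ln N$ that is polynomially learnable with resets from each state is polynomially learnable without resets, in the average-loss sense of [19].*

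**Corollary 2.** *Let $\sigma=\sup V^*-\inf V^*$, taken over the histories that can occur in $M$. For every policy $\pi$ started at $h_1$, the rewards of Rehearsal satisfy*

$$\frac1T\Big(\mathbb E^\pi\sum_{t\le T}r_t-\mathbb E\sum_{t\le T}r_t\Big)\le\frac{\mathbb E\,l_T+\sigma}{H}+\frac HT.$$

**Proof.** From $\mathbb E^\pi\sum_{t\le T}Y_t\ge0$ we get $\mathbb E^\pi\sum_{t\le T}r_t\le H+(T/H)\sup V^*$. Definition 3 gives $T\,l_T\ge T\inf V^*-H\sum_{t\le T}r_t$. Combine the two. □

In a finite weakly communicating MDP, $\sigma$ is at most twice the span of the optimal bias, for every $\gamma$ [23]. Taking $H$ large then gives a guarantee on undiscounted regret.

### 4.3. Optimality of the conversion

Particular classes, such as tabular MDPs, have better bounds than Corollary 1 provides. No general conversion can do substantially better.

**Theorem 2.** *There is an absolute constant $c_2>0$ for which the following holds. Let $H\ge2$ and $n,b\ge1$ be integers, and let $0<\epsilon\le H/128$. There is a class of $N$ deterministic finite MDPs, with $2^b\le N\le(nH/\epsilon)^b$, such that:*

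*(i) a learner using $n$ episodes of length $L=\lceil H\ln(4H/\epsilon)\rceil$ has shortfall at most $\epsilon/4$ from every state of every member;*

*(ii) with $m=nL$, for every agent and every*

$$T\le c_2\,\frac{mH^2\ln N}{\epsilon^2\ln^2(nH/\epsilon)},$$

*some member has $\mathbb E\,l_T\ge\epsilon$.*

**Proof.** Let $G=2\lfloor H/(128\epsilon)\rfloor$, so that $H/(128\epsilon)\le G\le H/(64\epsilon)$. Arrange $bG$ *sites* in a cycle, in $b$ consecutive groups of $G$. The agent starts at the first site and visits the sites in order, spending exactly $H$ steps at each.

The first action $a\in\{0,\dots,n\}$ of a visit fixes the reward at all $H$ steps of that visit. Action $0$ pays $1/2$. Each group has one secret pair (site, $a$) with $a\ge1$, which pays $1$. All other pairs with $a\ge1$ pay $0$. Thus $N=(nG)^b$.

For (i), let episode $a$ play action $a$ throughout. This reveals the best action for every visit that begins within $L$ steps. The shortfall is therefore at most $\gamma^LH\le\epsilon/4$.

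For (ii), let $W$ count the visits begun by time $T$ whose first action is not the best. We have $w_t\ge\min\{t,H\}/2$. So each such action has gap at least $H/4$, and, except at the first visit, weight $w_t\ge H/2$. Also $\gamma V^*\ge\gamma^HH/2\ge H/8$ everywhere. Since the MDP is deterministic, $Y_t=g_t$, and Lemma 1 gives

$$T\,l_T\ge\frac{H^2}8(W-1)_++\frac{H\min\{T,H\}}{16}.$$

If $T\le H$, then $l_T\ge H/16\ge\epsilon$. Otherwise $T\,l_T\ge(H^2/16)\max\{1,W\}$.

Suppose $H<T\le bnG^2H/2$, and draw the secrets uniformly and independently. Consider a group through which the agent makes $J$ complete passes by time $T$. Then $J\le nG/2$.

Fix the agent's random choices and the secrets of the other groups. In the run where this group has no secret pair, list the first $J$ distinct pairs with $a\ge1$ that the agent tries in the group, or all of them if there are fewer. With probability at least $1/2$, the secret is not on the list.

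The real run agrees with that run until the secret is tried. On this event, then, the agent either tries $J$ wrong pairs first, or misses the secret on all $J$ passes. In both cases the group contributes at least $J$ to $W$.

Summing over groups gives $\mathbb EW\ge\frac12\lfloor T/(GH)\rfloor$. Hence $\mathbb E\max\{1,W\}\ge T/(4GH)$, and $\mathbb E\,l_T\ge H/(64G)\ge\epsilon$ for some member. The stated range of $T$ follows from $G\ge H/(128\epsilon)$, $b\ge\ln N/\ln(nH/\epsilon)$ and $nH\ge m/(4\ln(nH/\epsilon))$. □

### 4.4. Necessity of the forecaster

One might hope to replace $\ln N$ by a model-free quantity, at least for learners that succeed from every initial *distribution*. The next theorem rules out any polynomial in the description length of states and actions, the log-size of a class containing $Q^*$, and the learner's running time. Its proof is in Appendix B.

**Theorem 3.** *For every integer $D\ge1$ and every $\gamma$, there is a class of finite MDPs such that:*

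*(i) states and actions have $O(D^4)$ bits, and $Q^*$ lies in a known set of $2^{O(D)}$ functions;*

*(ii) with resets to any fixed, unknown initial distribution, a polynomial-time learner finds an optimal policy with probability $1-\delta$, using $O(D^2\ln(2/\delta))$ one-step episodes;*

*(iii) for every agent without resets, there is a member in which, with probability at least $3/4$, we have $l_T=H$ for all $T\le2^D$.*

### 4.5. Discussion

Definition 1 does not let a copy jump to another copy's history after seeing that it turned out well. This restriction is also necessary, as it is for episodic learning [12,22].

To see this, let every action be a guess at a secret $\theta\in\{1,\dots,2^D\}$, paying $1$ if correct. The state is a level that rises by one with probability $1/2$ and otherwise falls to $0$. Level $D$ displays $\theta$ and is absorbing. A learner that can undo each fall sees $\theta$ after $2D$ steps in expectation, and $\ln N=O(D)$. For uniform $\theta$, an agent starting at level $0$ sees or guesses it within $T$ steps with probability at most $2T/2^D$.

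## 5. Average loss and sample complexity

Strehl and Littman [19, Section 5] showed that sample complexity $C$ implies average loss $O(\epsilon)$ after polynomially many steps in $C$, $H$ and $1/\epsilon$. We now show that the converse fails, and that Corollary 1 has no polynomial analogue for sample complexity.

The reason lies in the probes. Rare probes contribute little to average loss. But once the history shows that a probe has begun, its remaining steps can be mistakes, however unlikely it was to begin.

### 5.1. An exponential separation

**Theorem 4.** *Let $k\ge1$ be an integer, $H=8k$, $0<\epsilon\le1/4$ and $K=\lfloor(2\epsilon)^{-H/8}\rfloor$. There is a class of $K+1$ deterministic finite MDPs with two actions such that:*

*(i) for every $\epsilon'\in(0,1]$, a single practice episode of length $H+\lceil H\ln(H/\epsilon')\rceil$ gives shortfall at most $\epsilon'$ from every state, so Rehearsal has $\mathbb E\,l_T\le\epsilon$ after $\tilde O(H^4/\epsilon^2)$ steps;*

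*(ii) if an agent's sample complexity at accuracy $\epsilon$ is at most $C$ with probability at least $3/4$ in every member, then $C\ge K/4-1$.*

**Proof.** The agent visits $K$ sites cyclically, spending $H$ steps at each. In each of the first $k$ steps of a visit, it can *go*, which pays $0$, or *stop*. Stopping pays $1/2$ at that step and at every remaining step of the visit, whatever the later actions are.

If the agent goes $k$ times, the remaining $H-k$ steps pay $1$ at a special site and $0$ at an ordinary one. In $M_0$ no site is special. In $M_i$ only site $i$ is special.

For (i), an episode that always goes reveals the type of each site at which it has a choice and completes the visit. The resulting policy has zero gap for $\lceil H\ln(H/\epsilon')\rceil$ steps, so its shortfall is at most $\epsilon'$. Apply Corollary 1 with $\epsilon'=\epsilon/3$ and $\ln N=O(H\ln(1/\epsilon))$.

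For (ii), we may take $C$ to be an integer. Call a step *bold* if the agent still has a choice and, given the history, goes with probability greater than $2\epsilon$. At an ordinary site, going has gap at least $1/2$. By Eq. (1), every bold step there is a mistake.

At the first step of a visit to a special site, stopping has gap at least

$$H(\gamma^k-\gamma^H)-\tfrac H2(1-\gamma^H)\ge H\Big(\frac78-\frac12-\frac1{2e}\Big)>1.$$

If that step is not bold, the agent stops with probability at least $1/2$, so the step is a mistake.

Run the agent in $M_0$ for $C+1$ passes around the cycle. Call a site *touched* if the agent takes a bold step there, or goes $k$ times in one visit to it. The number of sites with a bold step is at most $C$ with probability at least $3/4$. On each visit, the probability of going $k$ times without a bold step is at most $(2\epsilon)^k\le1/K$. Hence

$$\mathbb E_{M_0}[\text{number of touched sites}]\le C+K/4+(C+1).$$

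A history that leaves site $i$ untouched has the same probability in $M_i$ as in $M_0$. In $M_i$, it contains $C+1$ mistakes. So in $M_0$ each site is touched with probability at least $3/4$. Therefore $3K/4\le2C+1+K/4$, which proves the claim. □

### 5.2. A conversion for sample complexity

At a price exponential in the depth of the learner, resets can be removed under this metric too.

**Theorem 5.** *Let $0<\epsilon\le1$. Suppose $\Delta(h)\le\epsilon/(8H)$ at every history that can occur in $M$, and $F$ has error at most $\Lambda$ on $M$ over infinitely many steps. Then there is an agent, built from $\mathcal B$ and $F$ alone, whose expected sample complexity at accuracy $\epsilon$ is at most $72\,n\Lambda\,(8H^2/\epsilon)^{L+1}$.*

**Proof.** Let $\eta=\epsilon/(8H^2)$. At each step, the agent independently chooses one of three modes.

- With probability $\eta$, it discards any current probe, starts a new one, and takes that probe's first real step.
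- With probability $\eta$, it takes the next real step of the current probe.
- Otherwise, it discards any current probe, makes an imagined run, and takes the first action of the output policy.

It takes a default action whenever the required probe step does not exist.

By Eq. (1) and Lemma 3 with $\alpha=1$, the expected gap at time $t$, given the past, is at most

$$2\eta H+\hat\Delta(h_t)\le\frac{\epsilon}{2H}+288Hn\,\kappa(h_t).$$

Applying Eq. (1) to the agent itself gives

$$V^*(h_t)-V^{\mathcal A}(h_t)\le\frac\epsilon2+288Hn\sum_{j\ge0}\gamma^j\,\mathbb E[\kappa(h_{t+j})\mid h_t].$$

By Markov's inequality, summed over $t$, the expected number of mistakes is at most $(576H^2n/\epsilon)\sum_t\mathbb E\,\kappa(h_t)$.

With probability $\eta^L$, independently of the past, the agent starts a probe at time $t$ and continues it for the next $L-1$ steps. These completed probes are disjoint in time. Thus $\eta^L\sum_t\mathbb E\,\kappa(h_t)\le\Lambda$, and the bound follows. □

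For the usual depth $L=O(H\ln(H/\epsilon))$ and $\epsilon\le1/4$, Theorems 4 and 5 place the worst-case overhead between $\exp(\Omega(H\ln(1/\epsilon)))$ and $\exp(O(H\ln^2(H/\epsilon)))$.

## 6. Conclusion

In an environment that can be forecast, anything achievable by practice with resets is achievable, on average, along a single trajectory. For a class of $N$ environments, the worst-case price is a factor of $\ln N/(\epsilon^2(1-\gamma)^2)$, up to logarithmic factors. This statement depends on measuring performance by average loss, since under sample complexity the price is exponential in the horizon.

Theorem 3 shows that some assumption beyond learnability with resets is necessary. An open problem is to find a weaker one than forecasting the whole percept.

## Appendix A. Proof of Lemma 2

Work under $\mu$. Let $e_j$ be the $j$th summand of $Z$, and define

$$v_j=\sqrt{\frac{\nu_j(x_j\mid x_{<j})}{\mu_j(x_j\mid x_{<j})}},\qquad z_j=\tfrac12v_1\cdots v_j,\qquad\psi(z)=(1-z)_+^2.$$

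Given $x_{<j}$, we have $\mathbb Ev_j=1-e_j/2$ and $\mathbb Ev_j^2\le1$. For $0\le z\le1$, it follows that

$$\mathbb E\,\psi(zv_j)\le\mathbb E(1-zv_j)^2\le(1-z)^2+ze_j\le\psi(z)+e_j.$$

For $z>1$, monotonicity of $\psi$ gives $\mathbb E\,\psi(zv_j)\le\mathbb E\,\psi(v_j)\le e_j$. So the conditional expectation of $\psi(z_j)-\psi(z_{j-1})$ is always at most $e_j$.

Let $\tau$ be the largest $j\in\{0,\dots,m\}$ with $e_1+\dots+e_j\le1$. The event $\{\tau\ge j\}$ is determined by $x_{<j}$, and $\psi(z_0)=1/4$. Summing the increments up to $\tau$ gives

$$\mathbb E\,\psi(z_\tau)\le\tfrac14+\mathbb E\min\{1,Z\}.$$

If $\tau<m$, then $Z>1$. Since $0\le\psi\le1$ on $[0,\infty)$, we obtain $\mathbb E\,\psi(z_m)\le\frac14+2\,\mathbb E\min\{1,Z\}$.

On the other hand, $\psi(z)\ge\frac34-z$ by convexity, and $\mathbb Ez_m=\frac12-\frac14d(\mu,\nu)$. Thus $\mathbb E\,\psi(z_m)\ge\frac14+\frac14d(\mu,\nu)$. Comparing the two bounds proves the lemma. □

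## Appendix B. Proof of Theorem 3

**Construction.** Let $k=D+2$, $K=4k^2$ and $B=8DK^24^D$, and write $[B]=\{1,\dots,B\}$. Let $p$ be the smallest prime that is at least $\max\{K+2,2^{D+3}\}$.

A state consists of a $D$-bit counter, labels $v\in[B]^D$, and an *answer* in $\mathbb F_p$. Bit $1$ of the counter is the most significant. At each step the counter increases by one modulo $2^D$, and the label $v_j$ is redrawn uniformly whenever bit $j$ changes.

A *point* is an element of $[B]^{D+1}$, and points are ordered lexicographically. A *ruler* $\rho$ is a list of $K$ points. It assigns to a point $z$ the cell

$$\mathrm{cell}_\rho(z)=1+|\{i:\rho_i\le z\}|,$$

which we regard as a nonzero element of $\mathbb F_p$.

A member of the class is specified by a secret $\theta\in\mathbb F_p$ and, for each ruler $\rho$, a polynomial $f_\rho$ over $\mathbb F_p$ of degree less than $k$ with $f_\rho(0)=\theta$. An action consists of a ruler $\rho$, a number $u\in[B]$ and a guess in $\mathbb F_p$. It pays $1$ if the guess is $\theta$, and $0$ otherwise. The next answer is $f_\rho(\mathrm{cell}_\rho(v,u))$, where $v$ is the current label vector.

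We have $V^*=H$ and $Q^*=\gamma H+\mathbf 1\{\text{guess}=\theta\}$. Since $\log B$ and $\log p$ are $O(D)$, part (i) follows.

**Learning with resets.** Observe the labels of $K$ initial states, and append an independent uniform $u$ to each. Let $\rho$ be the resulting ruler. In $k$ further episodes, use $\rho$ with a fresh uniform $u$ and record the answer.

The $K+k$ points are independent and identically distributed. They are distinct except with probability at most $(K+k)^2/(2B)\le1/4$. Given that they are distinct, their order is uniformly random. Two of the last $k$ points then share a cell only if some two of them are adjacent in this order. That has probability at most $\binom k2\frac2{K+k}\le1/4$.

With probability at least $1/2$, the learner therefore sees $f_\rho$ at $k$ distinct known arguments, and it recovers $\theta$ by interpolation. It can recognize success, so repetition gives (ii).

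**Learning without resets.** Start with counter $0$, answer $0$ and any fixed labels, and let $T=2^D$. Draw $\theta$ uniformly, and then draw the polynomials independently and uniformly subject to $f_\rho(0)=\theta$.

Say that a *collision* occurs when a newly drawn label $v_j$ equals the $j$th coordinate of a point in a ruler that has already been used. We claim that, until a collision occurs, each ruler is evaluated in at most $D+1=k-1$ cells.

Suppose $\rho$ is first used at time $t$ and is used again at a time $t'\le T$. Let $j$ be the most significant bit in which the two counters differ. The labels $v_1,\dots,v_{j-1}$ have not changed since time $t$. Bit $j$ has changed exactly once, so $v_j$ is the first value drawn for that label after the action at time $t$.

In the absence of a collision, this value differs from the $j$th coordinate of every point of $\rho$. The cell at time $t'$ is therefore determined by $v_1,\dots,v_j$, and these depend on $t'$ only through $j$. There are $D$ possible values of $j$, and one more cell is used at time $t$ itself. This proves the claim.

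Any $k-1$ values of $f_\rho$ at distinct nonzero arguments are independent and uniform, whatever $\theta$ is [18]. Consider an ideal process in which all rewards are $0$ and the answers are a uniformly random function of the ruler and the cell. By the claim, the real and ideal processes can be coupled to agree until the first collision or correct guess.

In the ideal process there are at most $DT$ label draws, and each collides with probability at most $KT/B$. So a collision has probability at most $DKT^2/B\le1/8$. The guesses are independent of $\theta$, so a correct guess has probability at most $T/p\le1/8$.

With probability at least $3/4$, the agent thus receives no reward in the first $2^D$ steps. By averaging, this also holds in some fixed member of the class. On that event, the average loss over every initial segment of these steps is $H$. □

## References

[1] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun, FLAMBE: Structural complexity and representation learning of low rank MDPs, in: NeurIPS, 2020.

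[2] C.-N. Fiechter, Efficient reinforcement learning, in: COLT, 1994.

[3] D.J. Foster, N. Golowich, Y. Han, Tight guarantees for interactive decision making with the Decision-Estimation Coefficient, in: COLT, 2023.

[4] D.J. Foster, S.M. Kakade, J. Qian, A. Rakhlin, The statistical complexity of interactive decision making, arXiv:2112.13487, 2021.

[5] J. He, D. Zhou, Q. Gu, Nearly minimax optimal reinforcement learning for discounted MDPs, in: NeurIPS, 2021.

[6] D.P. Helmbold, N. Littlestone, P.M. Long, Apple tasting, Inform. and Comput. 161 (2000) 85–139.

[7] M. Hutter, Universal Artificial Intelligence, Springer, 2005.

[8] T.S. Jayram, Hellinger strikes back: A note on the multi-party information complexity of AND, in: APPROX-RANDOM, 2009.

[9] S.M. Kakade, On the sample complexity of reinforcement learning, PhD thesis, University College London, 2003.

[10] S. Kakade, J. Langford, Approximately optimal approximate reinforcement learning, in: ICML, 2002.

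[11] T. Lattimore, M. Hutter, P. Sunehag, The sample-complexity of general reinforcement learning, in: ICML, 2013.

[12] G. Li, Y. Chen, Y. Chi, Y. Gu, Y. Wei, Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting, in: NeurIPS, 2021.

[13] Q. Liu, A. Chung, C. Szepesvári, C. Jin, When is partially observable reinforcement learning not scary?, in: COLT, 2022.

[14] S. Liu, H. Su, Regret bounds for discounted MDPs, arXiv:2002.05138, 2020.

[15] Z. Mhammedi, D.J. Foster, A. Rakhlin, The power of resets in online reinforcement learning, arXiv:2404.15417, 2024.

[16] H.-A. Nguyen, C.-A. Cheng, Provable reset-free reinforcement learning by no-regret reduction, in: ICML, 2023.

[17] S. Ross, J.A. Bagnell, Agnostic system identification for model-based reinforcement learning, in: ICML, 2012.

[18] A. Shamir, How to share a secret, Comm. ACM 22 (1979) 612–613.

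[19] A.L. Strehl, M.L. Littman, An analysis of model-based Interval Estimation for Markov Decision Processes, J. Comput. System Sci. 74 (2008) 1309–1331.

[20] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches, in: COLT, 2019.

[21] R.S. Sutton, Integrated architectures for learning, planning, and reacting based on approximating dynamic programming, in: ICML, 1990.

[22] Y. Wang, R. Wang, S.M. Kakade, An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap, in: NeurIPS, 2021.

[23] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain, Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes, in: ICML, 2020.
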